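\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}

\title{The Sharp Number of Coded Diffraction Patterns for PhaseLift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks exactly how many randomly coded diffraction patterns PhaseLift needs in order to recover an arbitrary fixed signal of length $n$. The order $\log n$ is known to suffice, with an unspecified constant. We prove that complex Gaussian masks have a sharp threshold at $\gamma^{-1}\log n\approx1.73\log n$ patterns, where $\gamma$ is Euler's constant. Above it, each signal is recovered exactly and stably with high probability. Below it, recovery of a coordinate vector fails. We also find the exact constant for failure probability $n^{-\beta}$ when $\beta\le0.42$. Bounded masks that are admissible in the sense of Cand\`es, Li and Soltanolkotabi come arbitrarily close to the Gaussian threshold, and no i.i.d.\ mask distribution works for every signal with fewer than $0.59\log n$ patterns.
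\end{abstract}

\section{Introduction}

\subsection{The phase retrieval problem}

A detector placed far from an illuminated object records the intensity of a Fourier transform and loses its phase. Reconstructing the object is an instance of phase retrieval: given vectors $a_1,\dots,a_m\in\C^n$ and the numbers $y_j=|a_j^*x|^2$, find $x\in\C^n$ up to a unimodular factor. One diffraction pattern does not determine $x$ in general. A standard remedy is to record several, placing a different known mask on the object each time. Each mask costs an exposure, so one wants to know how few are enough.

\subsection{Convex relaxation}

The data are linear in the matrix $xx^*$. With $\cA(X)=(a_j^*Xa_j)_j$, the PhaseLift approach \cite{CESV,CSV,CL} is to solve
\begin{equation}\label{eq:PL}
\text{find } X\succeq0\quad\text{such that}\quad\cA(X)=y,
\end{equation}
possibly minimizing $\tr X$ as well. We say that PhaseLift \emph{recovers} $x$ if $xx^*$ is the only feasible point. We say that it \emph{fails strongly} if there is another feasible point with the same trace. In that case neither minimizing the trace nor knowing $\|x\|$ singles out $xx^*$.

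\subsection{This paper}

Cand\`es, Li and Soltanolkotabi \cite{CLS} proved that PhaseLift recovers a fixed signal from $O(\log^4n)$ random masks, and asked whether the number could be made independent of $n$. Gross, Krahmer and Kueng \cite{GKK} obtained $O(\log^2n)$, and showed that order $\log n$ is necessary for masks that erase half of the entries. Huang and Li \cite{HL} recently reached $O(\log n)$. For masks of unit variance bounded by $M$, their constant is an unspecified multiple of $M^8(1+\log^2M)$. We are not aware of any mask distribution for which the true constant was known. The aim of this paper is to find it for Gaussian masks, and to show that bounded masks can do essentially as well.

\subsection{Coded diffraction patterns}

We observe
\begin{equation}\label{eq:model}
y_{\ell k}=|a_{\ell k}^*x|^2=\Bigl|\sum_{t=0}^{n-1}d_{\ell t}\,x_t\,e^{-2\pi ikt/n}\Bigr|^2,\qquad 1\le\ell\le L,\quad 0\le k<n,
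\end{equation}
where the $d_{\ell t}$ are i.i.d.\ copies of a complex random variable $d$. The masks are \emph{Gaussian} if $d$ is standard complex normal, so that $|d|^2$ is exponential with mean one. As in \cite{CLS,HL}, a nonzero $d$ is \emph{admissible} if it is bounded and symmetric, and
\[
\E d=0,\qquad\E d^2=0,\qquad\E|d|^4=2(\E|d|^2)^2 .
\]
A Gaussian satisfies all of these conditions except boundedness. We call $d$ \emph{$\eps$-Gaussian} if it can be coupled with a standard complex normal $g$ so that $\E[|g-d|^2\mid d]\le\eps^2$ almost surely.

\subsection{Main results}

Logarithms are natural, $\gamma=0.5772\ldots$ is Euler's constant, and $\|\cdot\|_*$ is the nuclear norm. Put
\[
\cE(\rho)=(1+\rho)\log(1+\rho)-\rho-\log\Gamma(1+\rho),\qquad\rho\ge0 .
\]
Then $\cE(0)=0$, and $\cE'$ decreases strictly from $\gamma$ to $0$. For $\beta>0$ define
\[
\alpha_+(\beta)=\inf_{0<\rho\le1}\frac{\beta+\rho}{\cE(\rho)},\qquad
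\alpha_-(\beta)=\inf_{\rho>0}\frac{\beta+\rho}{\cE(\rho)} .
\]
Both tend to $1/\gamma$ as $\beta\to0$. They are equal for $\beta\le\cE(1)/\cE'(1)-1=0.428\ldots$.

\begin{theorem}\label{thm:main}
Let the masks be Gaussian and let $\beta>0$.
\begin{enumerate}
\item[(a)] Suppose $\alpha>\alpha_+(\beta)$ and $L=\lceil\alpha\log n\rceil$. There are $C$ and $n_0$, depending only on $\alpha$ and $\beta$, such that for $n\ge n_0$ and each fixed $x\in\C^n$, with probability at least $1-n^{-\beta}$,
\begin{equation}\label{eq:stable}
\|X-xx^*\|_*\le\frac{C}{nL}\,\|\cA(X)-\cA(xx^*)\|_{\ell_1}\qquad\text{for all }X\succeq0 .
\end{equation}
In particular PhaseLift recovers $x$, and it still does so if masks are added.
\item[(b)] Suppose $\alpha<\alpha_-(\beta)$ and $L\le\alpha\log n$. For large $n$, PhaseLift fails strongly on the coordinate vector $e_0$ with probability greater than $n^{-\beta}$. If $\alpha<1/\gamma$, this probability tends to one.
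\end{enumerate}
\end{theorem}

Hence the worst-case probability of recovery jumps from $o(1)$ to $1-o(1)$ at
\[
L=\gamma^{-1}\log n=(1.732\ldots)\log n .
\]
At the confidence level $1-1/n$ used in \cite{CLS}, $5.18\log n$ masks are sufficient and $4.93\log n$ are not. The next theorem carries the constants over to the model of \cite{CLS,HL}.

\begin{theorem}\label{thm:bounded}
For every $\eps>0$ there is an admissible $\eps$-Gaussian distribution. If $\alpha>\alpha_+(\beta)$ and $\eps\le\eps_0(\alpha,\beta)$, then Theorem \ref{thm:main}(a) holds for all $\eps$-Gaussian masks. If $\alpha<1/\gamma$, $\eps\le\eps_0(\alpha)$ and $L\le\alpha\log n$, then for all $\eps$-Gaussian masks PhaseLift fails strongly on $e_0$ with probability tending to one.
\end{theorem}

No other choice of i.i.d.\ entries can gain a factor of three.

\begin{theorem}\label{thm:all}
Let $d$ have any distribution, possibly depending on $n$. If $\alpha<1/(1+\log2)=0.590\ldots$ and $L\le\alpha\log n$, then PhaseLift fails strongly on $e_0$ with probability tending to one. For the octanary masks of \cite{CLS}, for which $|d|^2$ takes two values with probabilities $4/5$ and $1/5$, the same holds for $\alpha\le1.99$.
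\end{theorem}

So for PhaseLift and worst-case signals, the question of \cite{CLS} has a negative answer for every i.i.d.\ ensemble. Also, some admissible masks succeed with $1.74\log n$ patterns, which the octanary masks cannot do.

Our upper bounds concern Gaussian and nearly Gaussian masks only. For other admissible distributions we do not improve on \cite{HL}.

\subsection{Related work and sources of the method}

Stability of PhaseLift for admissible masks is studied in \cite{HWZ,CJWX}. Cai, Jin, Wu and Xia \cite{CJWX} prove a Frobenius-norm version of \eqref{eq:stable}, with a loss of $\log^2n$, when $L$ is a large multiple of $\log n$. The polarization method \cite{BCM} uses $O(\log n)$ specially designed masks and a different algorithm.

For $x=e_0$, failure occurs when one random point lies in the convex hull of others. Thresholds for this event go back to Dyer, F\"uredi and McDiarmid \cite{DFM}; see \cite{Pafis} for product measures. Euler's constant appears in the analogous problem for the simplex \cite{FPT}. Our lower bounds adapt the half-space arguments of that literature. The main work here is to show that no signal is harder than $e_0$.

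The proofs in \cite{CLS,GKK,HL} use golfing schemes and give up constant factors. We keep the splitting into tangent and normal parts, and the use of an $\ell_1$ injectivity bound, from \cite{CSV,CL}. The other borrowed devices are IMS localization \cite{CFKS}, Gallager's form of the union bound \cite{Gal}, sequential coupling as in Marton \cite{Mar} and Talagrand \cite{Tal}, a pigeonhole over scales in the spirit of the entropy decrement argument \cite{Tao}, and Gaussian decoupling in the style of Maurey and Pisier \cite{Pis}.

\section{Proofs}

Positions $t$ and frequencies $k$ lie in $\Z_n$. An \emph{array} has $L$ rows and $n$ columns. It is \emph{standard} if its entries are independent standard complex normals. For an array $g$ and $z\in\C^n$ write
\[
[gz]_{\ell k}=\sum_tg_{\ell t}z_te^{-2\pi ikt/n},
\]
so that $a_{\ell k}^*z=[dz]_{\ell k}$. The average over $(\ell,k)$ is $\av{\cdot}$, and the average over $k$ in row $\ell$ is $\av{\cdot}_\ell$. Fourier coefficients are $\hat\Theta_\ell(t)=\av{\Theta e^{2\pi ikt/n}}_\ell$; those of $[gz]$ are $g_{\ell t}z_t$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The matrix $W=\av{aa^*}$ is diagonal, with $W_{tt}=L^{-1}\sum_\ell|d_{\ell t}|^2$, and
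\begin{equation}\label{eq:upper}
\av{|\cA(H)|}\le\|W\|\,\|H\|_*,\qquad\|\av{\lambda aa^*}\|\le\|W\|\,\|\lambda\|_\infty .
\end{equation}

We take $\|x\|=1$ and let $T=\{xh^*+hx^*:h\in\C^n\}$. A Hermitian $H$ can be written as
\begin{equation}\label{eq:split}
H=P+xh^*+hx^*,\qquad P=P(H)=(I-xx^*)H(I-xx^*),\qquad\|h\|\le\|H\| .
\end{equation}
Let $\cK$ be the cone of those $H$ with $P\succeq0$. It contains $X-cxx^*$ for all $X\succeq0$ and real $c$. Each of its elements has at most one negative eigenvalue.

Until Section \ref{sec:lower}, the masks are Gaussian, $\alpha>\alpha_+(\beta)$ is fixed, $L=\lceil\alpha\log n\rceil\ge\log n$, and $n$ is large. Constants $c,C$ depend only on $\alpha$ and $\beta$ unless we say otherwise. An event is \emph{likely} if it has probability $1-o(n^{-\beta})$. It is \emph{overwhelming} if it has probability $1-O(n^{-B})$ for every $B$.

\subsection{Preliminaries}

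The following three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:basic}
Fix $B>0$.
\begin{enumerate}
\item[(a)] There are $c_0,C_0>0$, depending only on $B$, such that with probability at least $1-n^{-B}$ a standard array satisfies $c_0\le L^{-1}\sum_\ell|g_{\ell t}|^2\le C_0$ for all $t$.
\item[(b)] Let $\Theta\ge0$ have independent rows, with $\P(\Theta_{\ell k}\le s)\le K\sqrt s$ for all $s>0$. Then $\av\Theta\ge c(B,K)>0$ with probability at least $1-n^{-B}$.
\item[(c)] Among $m$ independent events of probability at most $p$, at least $\delta m$ occur with probability at most $2^mp^{\delta m}$.
\end{enumerate}
\end{lemma}

Unless stated otherwise, $c_0$ and $C_0$ refer to $B=\beta+1$. Thus $c_0I\preceq W\preceq C_0I$ is likely.

\begin{lemma}\label{lem:resample}
Let $g$ be a single row of i.i.d.\ entries with $\E|g_t|^2\le1$, and let $\|v\|\le1$. Let $\Theta_k=m_k([gv]_k)\Phi_k$, where $(m_k,\Phi_k)_k$ is independent of $g$, each function $m_k$ is bounded by $K$ and $K$-Lipschitz, and $n^{-1}\sum_k|\Phi_k|^2\le K$. Then for every function $q\ge0$,
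\[
\E\sum_tq(g_t)|\hat\Theta(t)|^2\le C_K\,\E\bigl[q(g_0)(1+|g_0|^2)\bigr].
\]
\end{lemma}

\begin{lemma}\label{lem:decoupled}
Let $a^1,a^2$ be the sampling vectors of two independent standard arrays, and let $\eta_n\to0$. Let $f$ be a deterministic array with $|f|\le1$ and $|\hat f_\ell(s)|\le\eta_n$ for all $\ell,s$. For each fixed $\delta>0$, the event $\|\av{fa^1a^{2*}}\|\le\delta$ is overwhelming, uniformly in $f$.
\end{lemma}

We use the Gaussian Poincar\'e and concentration inequalities, and the following published results.
\begin{itemize}
\item \cite[Theorem 3.6]{Tro} For independent Hermitian matrices $M_j$ and $\theta>0$,
\begin{equation}\label{eq:laplace}
\P\Bigl(\lambda_{\max}\Bigl(\sum_jM_j\Bigr)\ge u\Bigr)\le e^{-\theta u}\tr\exp\Bigl(\sum_j\log\E e^{\theta M_j}\Bigr).
\end{equation}
\item \cite[Theorem 1.1]{Tro} For independent $n\times n$ matrices with $0\preceq M_\ell\preceq KI$ and $\|\E M_\ell\|\le\mu\le\delta$,
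\begin{equation}\label{eq:chernoff}
\P\Bigl(\Bigl\|\frac1L\sum_{\ell=1}^LM_\ell\Bigr\|\ge\delta\Bigr)\le n(e\mu/\delta)^{\delta L/K}.
\end{equation}
\item \cite{Tal} If the law of $g\in\C^L$ has relative entropy $\kappa$ with respect to the standard complex normal law, then $g$ can be coupled with a standard normal $\xi$ so that $\E\|g-\xi\|^2\le\kappa$.
\item \cite{BEHW} Let $m\ge\max(8/q,L+1)$. The probability that $m$ i.i.d.\ points of $\R^L$ all miss some closed half-space of probability at least $q$ is at most
\begin{equation}\label{eq:vc}
2(2em)^{L+1}2^{-qm/2}.
\end{equation}
\end{itemize}

\subsection{A sufficient condition for recovery}

Inequality \eqref{eq:stable} follows from
\begin{equation}\label{eq:nsp}
\av{|\cA(H)|}\ge c\,\|H\|_*\qquad\text{for all }H\in\cK .
\end{equation}

\begin{lemma}\label{lem:criterion}
Suppose that $\|W\|\le C_0$, that $\av{|\cA(H)|}\ge c_T\|H\|_*$ on $T$, and that
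\begin{equation}\label{eq:cert}
\tr P\le C'\av{|\cA(H)|}+\eps'\|H\|_*\qquad\text{for all }H\in\cK,
\end{equation}
where $\eps'(1+C_0/c_T)\le1/2$. Then \eqref{eq:nsp} holds with $c=c(C_0,c_T,C')$.
\end{lemma}

\begin{proof}
Since $H-P\in T$, \eqref{eq:upper} gives $c_T\|H-P\|_*\le\av{|\cA(H)|}+C_0\tr P$. Hence
\[
\|H\|_*\le c_T^{-1}\av{|\cA(H)|}+(1+C_0/c_T)\tr P .
\]
Now insert \eqref{eq:cert}.
\end{proof}

Section \ref{sec:inj} proves the bound on $T$. Sections \ref{sec:sparse} and \ref{sec:diffuse} prove \eqref{eq:cert} for two classes of signals. The value of $\alpha$ matters only in Section \ref{sec:sparse}.

\subsection{Robust injectivity}\label{sec:inj}

\begin{lemma}\label{lem:inj}
There is $c_T>0$ such that, uniformly in $x$, it is likely that $\av{|\cA(H)|}\ge c_T\|H\|_*$ for all $H\in T$.
\end{lemma}

We are not free to take $L/\log n$ large, so we split the masks into many independent layers of decreasing size. A bad direction carries $O(\log n)$ units of information per coordinate. Some layer therefore remains nearly Gaussian when that direction is revealed, and this layer supplies a test function.

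\begin{proof}
\emph{Step 1: layers.} A small $\delta>0$ and a large integer $i_0\ge3$ are chosen at the end, and an integer $R>i_0$ is chosen in Step 3 in terms of them. The constants $C$ do not depend on these three parameters. Write
\[
d=\sum_{i=1}^{R+1}\sigma_ig^i,\qquad\sigma_i=\sigma_1/i!,\qquad\sum_i\sigma_i^2=1,
\]
with independent standard arrays $g^i$. Note that $\sigma_1\in[1/2,1]$. For a given $i\in[i_0,R]$ put $\tau=\sigma_i$, $g=g^i$ and $d^0=\sum_{j<i}\sigma_jg^j$. Then
\[
d=d^0+\tau g+\tau'g',\qquad g'\text{ standard},\qquad\tau'\le2\tau/i .
\]
Let $U=[dx]$, $U^0=[d^0x]$ and $\psi=U^0/(1+|U^0|^2)$. Let $\chi$ be the projection of $\C$ onto the disc of radius $\delta^{-1/2}$, applied entrywise. Define the seminorm
\[
\|\Theta\|_\Pi^2=\frac1L\sum_{\ell,t}\mathbf 1\{|d^0_{\ell t}|^2>\sqrt L\}\,|\hat\Theta_\ell(t)|^2\le\av{|\Theta|^2}.
\]
Let $\mathcal G$ be the event that $c_0I\preceq W\preceq C_0I$ and that the following hold for every $i\in[i_0,R]$.
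\begin{enumerate}
\item[(G1)] All columns of $d^0$, $g$ and $g'$ have mean square at most $C_0$.
\item[(G2)] $\av{\bar\psi U^0}\ge c_1$, where $c_1>0$ comes from Lemma \ref{lem:basic}(b).
\item[(G3)] $\|m\Phi\|_\Pi\le\delta\sigma_R\|z\|$ for all $z$. Here $m$ is any product of $\psi$ or $\bar\psi$ with $U^0$ or $\chi([gx])$, and $\Phi$ is $[\mathbf 1z]$, $[\chi(g)z]$ or the conjugate of either, with $\mathbf 1$ the array of ones.
\end{enumerate}
In (G3), $\|m\Phi\|_\Pi^2$ is an average of $L$ i.i.d.\ bounded positive semidefinite forms in $z$ or $\bar z$. Their mean has norm $o(1)$ by Lemma \ref{lem:resample}, applied to a row of $d^0$ with $q=\mathbf 1\{|\cdot|^2>\sqrt L\}$. So (G3) is overwhelming by \eqref{eq:chernoff}, and $\mathcal G$ is likely.

\emph{Step 2: reduction to a finite set.} Each element of $T$ is $xh^*+hx^*$ with $h=f+bx$, $f\perp x$ and $b$ real. Its image under $\cA$ is $2\Re(\bar UV)$, where $V=[dh]$. On $\mathcal G$,
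\[
\av{|\Re(\bar UV)|}\ge c_0|b|-C_0\|f\| .
\]
It therefore suffices to bound the left side from below when $\|f\|=1$ and $|b|\le2C_0/c_0$. Round the real and imaginary parts of $f$ towards zero to multiples of $n^{-2}$, and round $b$ to a multiple of $1/n$. This changes the left side by $O(1/n)$. The rounded pairs satisfy $1/2\le\|f\|\le1$, $|f^*x|\le1/n$ and $|b|\le C$.

Let $\mathcal B$ be the event that $\mathcal G$ holds and some rounded pair has $\av{|\Re(\bar UV)|}\le c_2$. We assume $\P(\mathcal B)\ge n^{-\beta-1}$ and derive a contradiction for a small constant $c_2$. For the rest of the proof, \emph{all laws and expectations are conditional on $\mathcal B$}, and $(f,b)$ is the first such pair in a fixed ordering.

\emph{Step 3: a nearly Gaussian layer.} Let $p_t=|x_t|^2+|f_t|^2$, and list the positions as $t_1,\dots,t_n$ in decreasing order of $p_t$. The label $\Lambda_j=(t_j,f_{t_j},b)$ takes at most $n^7$ values. Let $\cF_{ij}$ be generated by $g^1,\dots,g^{i-1}$, by $\Lambda_1,\dots,\Lambda_j$, and by the columns $t_1,\dots,t_{j-1}$ of $g^i$. Let $\kappa_{ij}$ be the relative entropy of the law of column $t_j$ of $g^i$, given $\cF_{ij}$, with respect to the standard normal law. We claim that
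\begin{equation}\label{eq:budget}
\sum_i\eps_i^2\le C,\qquad\text{where }\eps_i^2=\frac1L\E\sum_jp_{t_j}\kappa_{ij}.
\end{equation}

Fix $s\in(0,2)$. Let $N_s=\#\{t:p_t>s\}$ and $\Lambda=(N_s,\Lambda_1,\dots,\Lambda_{N_s})$. The entropy of $\Lambda$ is at most $\log(n+1)+7\log n\,\E N_s$. The conditioning on $\mathcal B$ costs at most $(\beta+1)\log n$ in relative entropy. So the law of all the layers given $\Lambda$ has expected relative entropy at most $C(1+\E N_s)\log n$ with respect to the product normal law.

Expand this relative entropy by the chain rule, layer by layer, starting each layer with the columns $t_1,\dots,t_{N_s}$. Drop the nonnegative terms of the other columns. The event $\{j\le N_s\}=\{p_{t_j}>s\}$ belongs to $\cF_{ij}$. On this event the term $(i,j)$ is conditioned on more than $\cF_{ij}$, and forgetting the extra information decreases it on average, by convexity. Thus
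\[
\sum_i\E\sum_j\mathbf 1\{p_{t_j}>s\}\kappa_{ij}\le C(1+\E N_s)\log n .
\]
Integrating over $s$ and using $\int_0^2N_s\,ds=\sum_tp_t\le2$ proves \eqref{eq:budget}.

Since $\sum1/(i\log i)$ diverges, we can fix $R=R(\delta,i_0)$ so that some $i\in[i_0,R]$ has
\begin{equation}\label{eq:scale}
\eps_i\le\delta/\sqrt{i\log i}.
\end{equation}
Fix this $i$. For each $j$, use Talagrand's inequality conditionally on $\cF_{ij}$, with fresh auxiliary randomness, to couple column $t_j$ of $g$ with a standard normal vector. Call this vector column $t_j$ of an array $\xi$. It is standard normal given $\cF_{ij}$ and the earlier auxiliary variables.

For $z\in\{x,f,h\}$, both $t_j$ and $z_{t_j}$ are known before step $j$. Hence each entry of $\Xi_z=[\xi z]$ is the final value of a martingale with conditionally Gaussian increments and total conditional variance $\|z\|^2\le C$. These entries have bounded moments of every order, and
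\begin{equation}\label{eq:couple}
\P(|\Xi_z|>u)\le4e^{-u^2/2}\quad(z=x,f),\qquad\E\av{|[gz]-\Xi_z|^2}\le C\eps_i^2\quad(z=x,f,h).
\end{equation}
The entries of $\Xi_f\Xi_z$ and $\bar\Xi_f\Xi_z-f^*z$ are also final values of martingales started at zero. All these martingales are orthogonal across different rows $\ell$, because the entries of a column of $\xi$ are conditionally independent. The array $d^0$ is known before the first step.

\emph{Step 4: the test function.} Let $\lambda=\Re(\bar\psi\Xi_f)$, $V^0=[d^0h]$ and $K=4\sqrt{i\log i}$. By (G1), \eqref{eq:couple} and $\tau\le1/i$,
\[
\Re(\bar UV)=\Re(\bar U^0V^0)+\tau\Re(\bar U^0\Xi_h)+\tau\Re(\bar\Xi_xV^0)+r,\qquad\E\av{|r|}\le C\tau(\eps_i+1/i).
\]
Multiply by $\lambda\mathbf 1\{|\Xi_f|\le K\}$, whose modulus is at most $K$, and average. We have $|\lambda|\le|\Xi_f|$ and $|\lambda U^0|\le|\Xi_f|$. By H\"older's inequality, removing the indicator from the first three terms therefore costs at most $Ce^{-K^2/8}=Ci^{-2i}\le C\tau/i$. With \eqref{eq:scale} we get
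\begin{equation}\label{eq:three}
c_2K\ge\E\av{\lambda\Re(\bar U^0V^0)}+\tau\E\av{\lambda\Re(\bar U^0\Xi_h)}+\tau\E\av{\lambda\Re(\bar\Xi_xV^0)}-C\tau\Bigl(\delta+\sqrt{\tfrac{\log i}{i}}\Bigr).
\end{equation}
The martingale identities and (G2) give
\[
\E\av{\lambda\Re(\bar U^0\Xi_h)}=\tfrac12\E\bigl[\av{\bar\psi U^0}\Re f^*h\bigr]\ge c_1/10 .
\]

\emph{Step 5: the other two terms.} They have the form $\Re\E\av{\bar\Theta V^0}$, with $\Theta=\lambda U^0$ and $\Theta=\lambda\Xi_x$. In the second case we may subtract $\psi f^*x/2=O(1/n)$ from $\Theta$. The rows of $\Theta$ are then orthogonal given $d^0$. By Parseval's identity and (G1),
\[
|\av{\bar\Theta V^0}|\le C\|\Theta\|_\Pi+C\|y\|,\qquad y_t=\frac1L\sum_\ell\mathbf 1\{|d^0_{\ell t}|^2\le\sqrt L\}\,d^0_{\ell t}\,\overline{\hat\Theta_\ell(t)} .
\]
Orthogonality of the rows gives $\E\|y\|^2\le L^{-1/2}\E\av{|\Theta|^2}=o(1)$. It remains to bound $\|\Theta\|_\Pi$.

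First, $2\lambda U^0=\bar\psi U^0\Xi_f+\psi U^0\bar\Xi_f$. By orthogonality of the increments and (G3),
\[
\E\|\bar\psi U^0\Xi_f\|_\Pi^2=\E\sum_j|f_{t_j}|^2\,\|\bar\psi U^0[\mathbf 1e_{t_j}]\|_\Pi^2\le\delta^2\tau^2 .
\]
The conjugate term is the same. So the first term in \eqref{eq:three} is at least $-C\delta\tau-o(1)$.

Second, in $\lambda\Xi_x$ replace $\Xi_x$ by $\chi(\Xi_x)$, then by $\chi([gx])$, and finally replace $\Xi_f$ by $[\chi(g)f]$. Measure the errors in the norm $(\E\av{|\cdot|^2})^{1/2}$.
\begin{itemize}
\item The first is at most $Ce^{-c/\delta}$, by the tail bound in \eqref{eq:couple}.
\item The difference $\chi(\Xi_x)-\chi([gx])$ is bounded by $2\delta^{-1/2}$ and has mean square at most $C\delta^2$. Its fourth moment is at most $C\delta$, so the second error is at most $C\delta^{1/4}$.
\item The third is at most $C\delta^{-1/2}(\eps_i+e^{-c/\delta})$, by Parseval's identity and $|\xi-\chi(g)|\le|\xi-\chi(\xi)|+|\xi-g|$.
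\end{itemize}
The resulting expression is covered by (G3). Hence $\E\|\lambda\Xi_x\|_\Pi\le C\delta^{1/4}$.

Altogether,
\[
c_2K\ge\tau\Bigl(\frac{c_1}{10}-C\delta^{1/4}-C\sqrt{\frac{\log i_0}{i_0}}\Bigr)-o(1).
\]
Choose $\delta$ and $i_0$ so that the bracket is at least $c_1/20$. The choice $c_2=c_1\sigma_R/(100\sqrt{R\log R})$ then gives a contradiction.
\end{proof}

\subsection{Certificates for nearly sparse signals}\label{sec:sparse}

\begin{lemma}\label{lem:sparse}
There is $C=C(\alpha,\beta)$ with the following property. Fix $\eps\in(0,1)$ and an integer $k_0$. Suppose $\|x_{S^c}\|\le\eps$ for a set $S$ of at most $k_0$ positions. Then it is likely that
\[
\tr P\le C\av{|\cA(H)|}+C\eps\|H\|_*\qquad\text{for all }H\in\cK .
\]
\end{lemma}

\begin{proof}
Choose $\rho\in(0,1]$ with $\alpha\cE(\rho)>\beta+\rho$. Then choose $\delta\in(0,1/2)$ so small that
\begin{equation}\label{eq:delta}
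\alpha\log(1/q)>\beta+\rho,\qquad\text{where }q=e^{5\delta}\bigl(e^{-\cE(\rho)}+e^2\delta^\rho\bigr).
\end{equation}
In this proof, ``bounded'' means bounded in terms of $\alpha,\beta,\eps,k_0$.

\emph{Step 1: localization.} Let $N\subset\Z_n$ have bounded size, and let $R=\lceil2|N|/\eps\rceil$. Let $\pi$ be the law of $\sum_{t\in N}j_tt\in\Z_n$, where the $j_t$ are independent and uniform on $\{1,\dots,R\}$. Its support $\Omega$ has bounded size. For $u\in\Z_n$ let $\Phi_u$ be diagonal with entries $\sqrt{\pi(t-u)}$, and set
\[
\tilde H=\sum_u\Phi_uH\Phi_u,\qquad\text{so that}\quad\tilde H_{st}=K(s-t)H_{st},\quad K(s)=\sum_u\sqrt{\pi(u)\pi(u+s)} .
\]
Since $\sum_u\Phi_u^2=I$, the map $H\mapsto\tilde H$ preserves positivity and trace, and does not increase the nuclear norm. The function $K$ is positive definite with $K(0)=1$. So each row of $\cA(\tilde H)$ is the convolution of the same row of $\cA(H)$ with a probability vector, and
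\begin{equation}\label{eq:smooth}
\av{|\cA(\tilde H)|}\le\av{|\cA(H)|}.
\end{equation}
A shift by an element of $N-N$ moves $\pi$ by at most $2/R$ in total variation. Hence $K\ge1-2/R$ on $N-N$, and $\|\tilde H_{NN}-H_{NN}\|_*\le\eps\|H\|_*$. Finally, $\tilde H_{st}=0$ if $s\in N$ and $t\notin N^+:=N+\Omega-\Omega$.

Define $N_0=S$ and $N_{j+1}=N_j^+$ for $0\le j<\lceil\eps^{-2}\rceil$. These deterministic sets have bounded size. For each such $N=N_j$, consider the Hermitian matrices $Q$ supported on $N\times N$ that have $\|Q\|_*=1$ and at most one positive eigenvalue. Fix an $\eps$-net of this set in nuclear norm. This gives boundedly many pairs $(N,Q)$.

\emph{Step 2: a certificate for each pair.} We claim that for each pair it is likely that there is $Y=\av{\lambda aa^*}$, with $\lambda$ real and $|\lambda|\le1/\delta$, such that
\begin{equation}\label{eq:Y}
\tr(YQ)\le-c\delta,\qquad z^*Yz\ge\tfrac\delta2\|z\|^2\ \text{ for $z$ supported in any set }(\Omega+u)\setminus N .
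\end{equation}

Let $G=\cA(Q)$. Each entry is a combination of independent unit exponentials, weighted by the eigenvalues of $Q$. We have $\P(|G_{\ell k}|\le s)\le C\sqrt s$ with an absolute constant. Indeed, if $\|Q\|\ge\sqrt s$, the density of $G_{\ell k}$ is at most $s^{-1/2}$. Otherwise its mean is at most $2\sqrt s-1$ and its variance is at most $\sqrt s$, and Chebyshev's inequality applies. By Lemma \ref{lem:basic}, $c\le\av{|G|}\le C_0$ is likely. On this event some $s$ in a fixed finite set satisfies
\begin{equation}\label{eq:s}
1+\delta\le s\av{|G|}\le1+2\delta .
\end{equation}
For each $s$ in that set, define
\[
\lambda=\frac1{sG_++\delta}-1\in(-1,1/\delta),\qquad G_+=\max(G,0).
\]
Pointwise, $\lambda G\le1/s-|G|$. So \eqref{eq:s} gives $\tr(YQ)=\av{\lambda G}\le-\delta\av{|G|}/2$, which is the first part of \eqref{eq:Y}.

Now let $z$ be a unit vector vanishing on $N$. Condition on the columns of $d$ in $N$, which determine $\lambda$. Each $|[dz]_{\ell k}|^2$ is still a unit exponential. Whatever the dependence between frequencies, H\"older's inequality gives
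\[
\E\exp\bigl(-\av{\lambda|[dz]|^2}_\ell\bigr)\le\prod_k(1+\lambda_{\ell k})^{-1/n}.
\]
The rows are independent, so the conditional probability that $z^*Yz\le\delta$ is at most
\[
\exp\bigl(\delta L+L\av{\log(sG_++\delta)}\bigr).
\]
For each $u$, take a $\delta^2/(4C_0)$-net of the unit vectors supported in $(\Omega+u)\setminus N$. Together these nets have at most $Dn$ points, with $D$ bounded. When $\|W\|\le C_0$ we have $\|Y\|\le C_0/\delta$, so the bound $z^*Yz>\delta$ on the nets implies the second part of \eqref{eq:Y}.

Apply the union bound conditionally, followed by $\min(1,p)\le p^\rho$. Let $Z=s(G_{\ell k})_+$, whose law does not depend on $(\ell,k)$. For any $\theta\in[0,2]$, the probability that \eqref{eq:s} holds and some net point fails is at most
\begin{equation}\label{eq:gallager}
(Dn)^\rho e^{\delta L+\theta(1+2\delta)L}\,\E\exp\bigl(L\av{\rho\log(sG_++\delta)-\theta sG_+}\bigr)
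\le(Dn)^\rho\Bigl(e^{5\delta+\theta}\,\E\bigl[(Z+\delta)^\rho e^{-\theta Z}\bigr]\Bigr)^L .
\end{equation}
The last step uses independence over $\ell$ and Jensen's inequality over $k$.

Since $Q$ has at most one positive eigenvalue and the exponential law has no memory, the law of $Z$ is a mixture of a point mass at $0$ and an exponential law of some mean $m$. Thus
\[
e^\theta\,\E\bigl[Z^\rho e^{-\theta Z}\bigr]\le\frac{e^\theta\,\Gamma(1+\rho)}{m(\theta+1/m)^{1+\rho}} .
\]
If $m\ge1/(1+\rho)$, take $\theta=1+\rho-1/m$. The right side is then $e^{-\cE(\rho)}e^{1-1/m}/m\le e^{-\cE(\rho)}$. Otherwise take $\theta=0$. The right side is then at most $e^{-\cE(\rho)}(1+\rho)e^{-\rho}\le e^{-\cE(\rho)}$. As $(Z+\delta)^\rho\le Z^\rho+\delta^\rho$, the bound \eqref{eq:gallager} is at most $(Dn)^\rho q^L$. This is $o(n^{-\beta})$ by \eqref{eq:delta}, and the claim follows.

\emph{Step 3: using the certificates.} Assume that $\|W\|\le C_0$ and that every pair has a certificate. Let $H\in\cK$ with $\|H\|_*=1$. The sets $N_{j+1}\setminus N_j$ are disjoint, so on one of them the diagonal of $|H|=(H^2)^{1/2}$ sums to at most $\eps^2$. By Cauchy--Schwarz, the rows of $H$ indexed by that set form a matrix of nuclear norm at most $\eps$.

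Put $N=N_j$ and $F=N^c$, and use the localization attached to $N$. The two off-diagonal blocks of $\tilde H$ then have total nuclear norm at most $2\eps$. By \eqref{eq:split}, $\|H_{FF}-P_{FF}\|_*\le2\eps$. With $r=\|H_{NN}\|_*$, some net point $Q$ has $\|H_{NN}+rQ\|_*\le\eps$. Therefore
\[
\Bigl\|\tilde H+rQ-\sum_u\Phi_uP_{FF}\Phi_u\Bigr\|_*\le6\eps .
\]
Each $\Phi_uP_{FF}\Phi_u$ is positive semidefinite and supported on $(\Omega+u)\setminus N$. From \eqref{eq:smooth} and \eqref{eq:Y},
\[
\delta^{-1}\av{|\cA(H)|}\ge\tr(Y\tilde H)\ge c\delta r+\tfrac\delta2\tr P_{FF}-6\eps C_0/\delta .
\]
On the other hand, $\tr P=\tr H-x^*Hx\le2r+\tr P_{FF}+4\eps$. The lemma follows, because $c$, $\delta$ and $C_0$ do not depend on $\eps$ or $k_0$.
\end{proof}

\subsection{Certificates for signals with a diffuse part}\label{sec:diffuse}

In this section $v=v_n$ is a sequence of unit vectors with $\eta:=\|v\|_\infty\to0$. The next lemma is proved in Section \ref{sec:probe}.

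\begin{lemma}\label{lem:probe}
Let $u=v$, or let $u=e_t$ with $v_t=0$. There is $C=C(\alpha,\beta)$ such that, for each fixed $\delta>0$, it is likely that
\[
|v^*Hu|\le C\av{|\cA(H)|}+\delta\|H\|_*\qquad\text{for all Hermitian }H .
\]
\end{lemma}

\begin{lemma}\label{lem:diffuse}
Fix $\eps,b_0\in(0,1)$ and $k_0\ge1$. Suppose $x=x_S+bv+r$ with disjoint supports, $|S|\le k_0$, $b\ge b_0$ and $\|r\|\le\eps$. Then it is likely that \eqref{eq:cert} holds with $\eps'=C\eps/b_0$ and $C'=C'(\alpha,\beta,k_0,b_0)$.
\end{lemma}

\begin{proof}
We first show that $\|Wv-v\|\le C\eps$ is likely. The events $|W_{tt}-1|>\eps$ are independent, with probability $p\le2e^{-c_\eps L}$. Let $\Sigma$ be the sum of $|v_t|^2$ over the $t$ for which they occur. For each fixed $K$,
\[
\E e^{KL\Sigma}\le\exp\bigl(pKLe^{KL\eta^2}\bigr)\to1 .
\]
So $\Sigma\le\eps^2$ is overwhelming, and $\|Wv-v\|^2\le\eps^2+(1+\|W\|)^2\Sigma$.

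Let $M=I-xv^*/b$. Then $Mx=0$ and $(I-xx^*)M=I-xx^*$. For $H\in\cK$ it follows that $MHM^*=MPM^*\succeq0$ has trace at least $\tr P$. Hence, when $W\succeq c_0I$,
\[
c_0\tr P\le\tr(WMHM^*)=\av{\cA(H)}-\frac2b\Re(v^*HWx)+\frac{x^*Wx}{b^2}\,v^*Hv .
\]
The vector $Wx$ is within $C\eps$ of $bv+\sum_{t\in S}W_{tt}x_te_t$. Apply Lemma \ref{lem:probe} to $u=v$ and to $u=e_t$ for each $t\in S$, with $\delta=\eps b_0/k_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:probe}}\label{sec:probe}

We construct $\lambda$ with $|\lambda|\le1$ such that $\|\av{\lambda aa^*}-m\,uv^*\|\le C\delta$ for a scalar $m$ with $|m|\ge c$. Pairing with $H$ and renaming $\delta$ then proves the lemma.

\emph{Step 1: a decoupling identity.} Write $d=(g^1+g^2+g^3)/\sqrt3$ with independent standard arrays, whose sampling vectors are $a^1,a^2,a^3$. Let $U=[du]$, $V=[dv]$, $U_3=[g^3u]$ and $V_3=[g^3v]$. Define
\[
f=e^{-|V_3|^2}-\tfrac12\quad\text{if }u=v,\qquad\qquad f=U_3\bar V_3\,e^{-|U_3|^2-|V_3|^2}\quad\text{if }u=e_t .
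\]
Let $\E'$ be ordinary expectation in the first case, and expectation given column $t$ of the three arrays in the second. Then $|f|\le1$ and $\E'f=0$. A Gaussian integration shows that $F=\E[f\mid d]$ is, respectively,
\[
\tfrac35e^{-|V|^2/5}-\tfrac12\qquad\text{or}\qquad c\,U\bar Ve^{-(|U|^2+|V|^2)/5}.
\]
Consequently $\E'\av{Faa^*}_\ell=\mu_\ell\,uv^*$. Here $\mu_\ell=-1/12$ in the first case, and $\mu_\ell=c'|d_{\ell t}|^2e^{-|d_{\ell t}|^2/5}$ with $c'>0$ in the second.

Fix $(\ell,k)$ and write $a^3=a/\sqrt3+\sqrt{2/3}\,\nu$, where $\nu$ is standard normal and independent of $d$. Then $a^1+a^2=2a/\sqrt3-\sqrt{2/3}\,\nu$, while $a^1-a^2$ is independent of $(d,\nu)$ and has covariance $2I$. Hence
\[
3\,\E[a^1a^{2*}\mid d,\nu]=(aa^*-I)-\tfrac1{\sqrt2}(a\nu^*+\nu a^*)+\tfrac12(\nu\nu^*-I).
\]
Multiply by $f$, integrate out $\nu$, and average over $k$. With $Z_\ell=\av{fa^1a^{2*}}_\ell$, this gives
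\begin{equation}\label{eq:wick}
\av{Faa^*}_\ell=3\,\E[Z_\ell\mid d]+\av F_\ell\,I+\Delta_\ell ,
\end{equation}
where
\[
\Delta_\ell=\Bigl\langle\E\Bigl[\tfrac1{\sqrt2}f(a\nu^*+\nu a^*)-\tfrac12f(\nu\nu^*-I)\Bigm|d\Bigr]\Bigr\rangle_\ell .
\]
The first two terms on the right of \eqref{eq:wick} have $\E'$-mean zero. So $\E'\Delta_\ell=\mu_\ell uv^*$.

\emph{Step 2: second moments.} The map from a row of $d$ to the corresponding row of $V$, normed by $\av{|\cdot|^2}_\ell^{1/2}$, is $\eta$-Lipschitz. By the Poincar\'e inequality, each Fourier coefficient of a function that is $C$-Lipschitz in $V$ has $\E'$-variance at most $C\eta^2$. In particular $\E'|\av F_\ell|^2\le C\eta^2$, and likewise $\E'|\hat f_\ell(s)|^2\le C\eta^2$. The same inequality bounds the variance of $|\hat f_\ell(s)|^2$ by $C\eta^2\E'|\hat f_\ell(s)|^2$. Since $\sum_s|\hat f_\ell(s)|^2\le1$, we obtain
\begin{equation}\label{eq:four}
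\sum_s\E|\hat f_\ell(s)|^4\le C\eta^2 .
\end{equation}

Next we claim that, for every fixed matrix $M$,
\begin{equation}\label{eq:Delta}
\E'\|\Delta_\ell\|_F^2\le C,\qquad\E'\bigl|\tr M(\Delta_\ell-\mu_\ell uv^*)\bigr|^2\le C\eta^2\|M\|_F^2 .
\end{equation}
The function $f$ depends on $\nu$ only through its projection on the span of $u$ and $v$. So $\Delta_\ell$ is a sum of boundedly many terms $\av{Ga}_\ell\,y^*$, adjoints of such terms, and terms $\av{G'}_\ell\,yy'^*$, with $y,y'\in\{u,v\}$. Each of $G$ and $G'$ is a polynomial in $U,V$ and their conjugates times the Gaussian factor that appears in $F$. In particular $G$, $G'$ and $\bar UG$ are bounded and Lipschitz. This handles the terms $\av{G'}_\ell$.

The entries of $\av{Ga}_\ell$ are $\bar d_{\ell s}\hat G_\ell(s)$. In the second case entry $t$ is $\av{\bar UG}_\ell$, which is handled like $\av{G'}_\ell$, so we may restrict to $s\ne t$ there. Lemma \ref{lem:resample} with $q=|\cdot|^2$ gives the first bound in \eqref{eq:Delta}.

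For the second bound, phase invariance of $f$ gives $G(e^{i\theta}U,e^{i\theta}V)=e^{i\theta}G(U,V)$. Hence $\E'G=0$ in the first case. In the second case $\E'G$ is a multiple of $e^{-2\pi ikt/n}$ as a function of $k$. For the positions $s$ under consideration we thus have $\E'\hat G_\ell(s)=0$, and so $\E'|\hat G_\ell(s)|^2\le C\eta^2$. Let $z$ be a unit vector supported on these positions. The squared gradient of $z^*\av{Ga}_\ell$ in the unconditioned variables is at most
\[
C\sum_s|z_s|^2|\hat G_\ell(s)|^2+C\eta^2\av{|[dz]|^2}_\ell .
\]
Its $\E'$-mean is at most $C\eta^2$. The Poincar\'e inequality completes the proof of \eqref{eq:Delta}.

\emph{Step 3: selecting masks.} Call row $\ell$ of $g^3$ \emph{regular} if $\max_s|\hat f_\ell(s)|\le\eta^{1/4}$. By \eqref{eq:four} this fails with probability at most $C\eta$. For a constant $A$, let $J$ be the set of $\ell$ such that
\[
\P(\text{row $\ell$ is irregular}\mid d)\le\eta^{1/2},\qquad|\av F_\ell|\le\eta^{1/2},\qquad\|\Delta_\ell-\mu_\ell uv^*\|_F\le A .
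\]
Membership of $\ell$ in $J$ depends only on mask $\ell$, and it fails with probability at most $C/A^2+o(1)$. By Lemma \ref{lem:basic}(c), we can fix $A=A(\beta)$ so that it is likely that at least half of the indices lie in $J$ and have $|\mu_\ell|\ge1/A$. All the $\mu_\ell$ have the same sign, so $m=L^{-1}\sum_{\ell\in J}\mu_\ell$ then satisfies $|m|\ge1/(2A)$.

Set $\lambda_{\ell k}=\mathbf 1\{\ell\in J\}F_{\ell k}$. We sum \eqref{eq:wick} over $J$ and divide by $L$. The middle term contributes $o(1)$.

For the last term, let $\zeta_\ell=\mathbf 1\{\ell\in J\}(\Delta_\ell-\mu_\ell uv^*)$. These matrices are independent, with $\|\zeta_\ell\|_F\le A$. By \eqref{eq:Delta}, $\E|\tr\zeta_\ell^*\zeta_{\ell'}|^2\le CA^2\eta^2$ for $\ell\ne\ell'$. Split the indices into blocks of a fixed size $K$. The sum over one block has Frobenius norm at most $2A\sqrt K$ with probability $1-o(1)$. By Lemma \ref{lem:basic}(c), it is overwhelming that this holds for all but a fraction $\delta/A$ of the blocks. Taking $K\ge A^2/\delta^2$ gives $\|L^{-1}\sum_\ell\zeta_\ell\|_F\le4\delta$.

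For the first term, treat regular and irregular rows separately. Let
\[
Z^\star=\max_{J'\subset\{1,\dots,L\}}\Bigl\|\frac1L\sum_{\ell\in J'}\mathbf 1\{\ell\text{ regular}\}Z_\ell\Bigr\| .
\]
Apply Lemma \ref{lem:decoupled} conditionally on $g^3$, with a union bound over the $2^L=n^{O(1)}$ sets $J'$. This shows that $Z^\star\le\delta$ is overwhelming. For unit vectors $z,z'$ we also have
\begin{equation}\label{eq:crude}
|z^*Z_\ell z'|\le\frac12\sum_s\bigl(|g^1_{\ell s}|^2|z_s|^2+|g^2_{\ell s}|^2|z'_s|^2\bigr),
\end{equation}
so $\E(Z^\star)^2\le Cn^2$. By the Cauchy--Schwarz and Markov inequalities, $\E[Z^\star\mid d]\le2\delta$ is overwhelming. As $J$ is a function of $d$, this bounds the contribution of the regular rows. For $\ell\in J$ and $j=1,2$, Cauchy--Schwarz gives
\[
\E\bigl[\mathbf 1\{\ell\text{ irregular}\}|g^j_{\ell s}|^2\bigm|d\bigr]\le C\eta^{1/4}(1+|d_{\ell s}|^2).
\]
By \eqref{eq:crude}, the irregular rows contribute at most $C\eta^{1/4}(1+\|W\|)$. Thus $\|\av{\lambda aa^*}-m\,uv^*\|\le C\delta$ is likely. \qed

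\subsection{Proof of Theorem \ref{thm:main}(a)}\label{sec:assemble}

We show that there is $c>0$ such that, for large $n$ and each unit $x$, \eqref{eq:nsp} holds with probability at least $1-n^{-\beta}$. Suppose not. Then along some sequence of dimensions there are unit vectors $x_n$ and numbers $c_n\to0$ for which \eqref{eq:nsp} with constant $c_n$ fails with probability greater than $n^{-\beta}$.

Pass to a subsequence along which the $j$th largest squared modulus of an entry of $x_n$ converges, to $q_j$ say, for every $j$. Put $b_\infty^2=1-\sum_jq_j\ge0$.

If $b_\infty=0$, then for every $\eps>0$ there is $k_0$ such that Lemma \ref{lem:sparse} applies to $x_n$ for all large $n$.

If $b_\infty>0$, let $k_n\to\infty$ so slowly that the $k_n$ largest squared moduli have sum tending to $\sum_jq_j$. Write the rest of $x_n$ as $b_nv_n$ with $\|v_n\|=1$. Then $b_n\to b_\infty$ and $\|v_n\|_\infty\le1/(b_n\sqrt{k_n})\to0$. For every $\eps>0$ there is $k_0$ such that Lemma \ref{lem:diffuse} applies for all large $n$, with $b_0=b_\infty/2$ and $S$ the positions of the $k_0$ largest entries.

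In both cases we can choose $\eps$ so that $\eps'$ meets the requirement of Lemma \ref{lem:criterion}. With Lemma \ref{lem:inj}, this shows that \eqref{eq:nsp} is likely along the subsequence with a fixed $c>0$. That is a contradiction. \qed

\subsection{Lower bounds}\label{sec:lower}

Let $w=|d|^2$ and $w_t=(|d_{\ell t}|^2)_\ell\in\R^L$. If $w_0$ is a convex combination $\sum_{t\ge1}\theta_tw_t$, then $\sum_{t\ge1}\theta_te_te_t^*$ has the same data and the same trace as $e_0e_0^*$. So PhaseLift fails strongly whenever $w_0$ lies in the convex hull of the other columns. Removing masks preserves this event, so we take $L=\lfloor\alpha\log n\rfloor$. Let
\[
p(v)=\min\{\P(w\le v),\P(w\ge v)\}.
\]
If $w$ is written as the quantile function of a uniform variable $\upsilon$ on $(0,1)$, then $p(w)\ge\min(\upsilon,1-\upsilon)$.

\begin{proof}[Proof of Theorem \ref{thm:all}]
Given $w_0$, each closed orthant with apex $w_0$ has probability at least $\prod_\ell p(w_{0,\ell})$. Since $\E[-\log\min(\upsilon,1-\upsilon)]=1+\log2$, there is $\eps>0$ such that this product is at least $n^{-1+\eps}$ with probability $1-o(1)$, uniformly over the law of $d$. In that case all $2^L$ orthants contain another column with probability $1-o(1)$. No hyperplane can then separate $w_0$ strictly from the other columns. For octanary masks, replace $1+\log2$ by $\E[-\log p(w)]=\frac45\log\frac54+\frac15\log5<1/1.99$.
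\end{proof}

The sharp bounds need a better estimate for half-spaces.

\begin{lemma}\label{lem:depth}
Let $v\in\R^L$, $I\subset\{1,\dots,L\}$ and $K\ge3$. For $\ell\in I$, let $\mu_\ell$ be a law with mean $v_\ell$, absolutely continuous with respect to the law of $w$, whose fourth central moment is at most $K$ times its squared variance. Let $m$ and $\sigma^2$ be the mean and variance, under $\mu=\bigotimes_{\ell\in I}\mu_\ell$, of the logarithm of its density with respect to the original product law. Then $w_1$ lies in any given closed half-space containing $v$ with probability at least
\[
\frac1{8K}\,e^{-m-\sigma\sqrt{8K}}\prod_{\ell\notin I}p(v_\ell).
\]
\end{lemma}

\begin{proof}
We may assume the half-space is $\{y:\sum_\ell\lambda_\ell(y_\ell-v_\ell)\ge0\}$. The terms with $\ell\notin I$ are all nonnegative with probability at least $\prod_{\ell\notin I}p(v_\ell)$. Under $\mu$, the sum $Z$ of the other terms is centered and has $\E Z^4\le K(\E Z^2)^2$. H\"older's inequality gives $\E Z_+=\E|Z|/2\ge(\E Z^2/4K)^{1/2}$, and so $\mu(Z\ge0)\ge1/(4K)$. The log-density exceeds $m+\sigma\sqrt{8K}$ with $\mu$-probability at most $1/(8K)$. Changing back to the original law gives the bound.
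\end{proof}

If this bound at $v=w_0$ is at least $n^{-1+\eps}$, then \eqref{eq:vc} shows that strong failure has conditional probability $1-o(1)$.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $I=\{1,\dots,L\}$, and let $\mu_\ell$ be exponential with mean $v_\ell$. Then $K=9$, $m=\sum_\ell(v_\ell-1-\log v_\ell)$ and $\sigma^2=\sum_\ell(v_\ell-1)^2$.

Suppose for a moment that the entries of $v=w_0$ are drawn from the gamma law of shape $1+\rho$ and mean one. Then $m/L\to\cE'(\rho)$ and $\sigma/L\to0$ in probability. So strong failure has probability $1-o(1)$ if $\alpha\cE'(\rho)<1$. The case $\rho=0$ is the true law, and it gives the claim for $\alpha<1/\gamma$.

The relative entropy of this gamma law with respect to the unit exponential is $\cE(\rho)-\rho\cE'(\rho)$. By the law of large numbers for the log-likelihood ratio, the true probability of strong failure is at least
\[
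n^{-\alpha(\cE(\rho)-\rho\cE'(\rho))-o(1)}\qquad\text{whenever }\alpha\cE'(\rho)<1 .
\]
If $1/\gamma\le\alpha<\alpha_-(\beta)$, let $\rho$ decrease to the solution $\rho_0\ge0$ of $\alpha\cE'(\rho_0)=1$. Then $\alpha(\cE(\rho)-\rho\cE'(\rho))$ tends to $\alpha\cE(\rho_0)-\rho_0$, which is less than $\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounded}}

\emph{Existence.} Let $g_M$ equal $g$ if $|g|\le M$. Otherwise let it be an independent standard complex normal conditioned on having modulus at most $M$. Put $d=g_M\mathbf 1\{|g_M|\ge r\}$. This variable is bounded and rotation invariant, and
\[
\E[|g-d|^2\mid g_M]\le r^2+(2M^2+1)e^{-M^2}.
\]
At $r=0$ the ratio $\E|d|^4/(\E|d|^2)^2$ is at most $2$, because $|d|^2$ is nonnegative with a log-concave density. At $r=r_0>0$ it tends, as $M\to\infty$, to $e^{r_0^2}(1+(1+r_0^2)^{-2})>2$. For large $M$ it therefore equals $2$ at some $r\in[0,r_0]$. Take $r_0=\eps/2$ and $M$ large.

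\emph{Recovery.} Couple the masks entrywise, and independently across entries, with a standard array $g$. Let $\cA_g$ and $W_g$ be the objects built from $g$. Apply Section \ref{sec:assemble} with a slightly larger $\beta$. Then the event $\mathcal G$ that $\|W_g\|\le C_0$ and that $\cA_g$ satisfies \eqref{eq:nsp} has probability $1-o(n^{-\beta})$.

Let $\mathcal B$ be the event that some $H\in\cK$ with $\|H\|_*=1$ has $\av{|\cA(H)|}<c/2$. On $\mathcal B$, choose such an $H$ from a countable dense set, as a function of $d$ alone. Write its spectral decomposition as $\sum_j\theta_jz_jz_j^*$, and put
\[
D^2=\sum_j|\theta_j|\,\av{|[(g-d)z_j]|^2}.
\]
Then $\E[D^2\mid d]\le\eps^2$, so $D\le2\eps$ with conditional probability at least $3/4$. On $\mathcal G$, Cauchy--Schwarz gives $\av{|\cA_g(H)-\cA(H)|}\le2\sqrt{C_0}\,D+D^2$. For small $\eps$ the events $\mathcal B$, $\mathcal G$ and $D\le2\eps$ are therefore incompatible. Hence $\P(\mathcal B)\le\frac43\P(\mathcal G^c)\le n^{-\beta}$.

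\emph{Failure.} Choose $\delta>0$ with $\alpha(\gamma+4\delta)<1$. As $\eps\to0$, the law of $w$ converges weakly to the unit exponential. Fix $A$ so large that $\E[-\log p(w);\,w\notin[1/A,A]]\le\delta$ for all small $\eps$. This is possible because $\log p(w)$ has a uniformly bounded second moment.

For $v\in[1/A,A]$, let $\mu_v$ be the exponential tilt with mean $v$ of the law of $w$ restricted to $[0,A']$. For the unit exponential, the relative entropy of $\mu_v$ tends to $v-1-\log v$ as $A'\to\infty$, uniformly in $v$. Fix a large $A'$. As $\eps\to0$, the moment generating function of the restricted law converges locally uniformly, together with its derivatives. So for small $\eps$ the laws $\mu_v$ exist, have bounded kurtosis and bounded log-density on their support, and have relative entropy at most $v-1-\log v+\delta$. For small $\eps$ we also have $\E[w-1-\log w;\,w\in[1/A,A]]\le\gamma+\delta$.

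Apply Lemma \ref{lem:depth} at $v=w_0$ with $I=\{\ell:v_\ell\in[1/A,A]\}$. By the law of large numbers, its bound is at least $e^{-(\gamma+4\delta)L}$ with probability $1-o(1)$. Now use \eqref{eq:vc}. \qed

\section{Discussion}

For Gaussian masks, coordinate vectors are asymptotically the hardest signals for PhaseLift, and they require $\gamma^{-1}\log n$ patterns. The constant enters through the weights $\lambda=1/(sG_++\delta)-1$ of Section \ref{sec:sparse} and the identity $\E\log w=-\gamma$ for a unit exponential.

Several questions remain. We do not know the threshold for admissible masks that are far from Gaussian, such as the octanary masks. For $\beta>0.43$ our constants $\alpha_-(\beta)$ and $\alpha_+(\beta)$ differ. The guarantee is for a fixed signal, and we have not determined the sharp constant for recovering all signals at once. Finally, the argument is asymptotic and gives no usable values for $n_0$ or for the stability constant in \eqref{eq:stable}.

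\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}

For (b), Jensen's inequality in each row gives
\[
\P(\av\Theta\le1/\theta)\le\Bigl(e\max_{\ell,k}\E e^{-\theta\Theta_{\ell k}}\Bigr)^L\le(eK/\sqrt\theta)^L .
\]
Take $\theta$ large. The lower bound in (a) follows from (b) and a union bound over $t$. For the upper bound, let $\Sigma$ be a combination of independent unit exponentials with weights in $[0,1]$ of sum at most $L$. Then $\E e^{\Sigma/2}\le e^L$, so
\begin{equation}\label{eq:gammatail}
\P(\Sigma>C_0L)\le e^{(1-C_0/2)L}.
\end{equation}
Part (c) is a union bound over subsets. \qed

\subsection{Proof of Lemma \ref{lem:resample}}

Let $u_t$ be the value of $\hat\Theta(t)$ after $g_t$ is replaced by an independent copy $g_t'$. Then $u_t$ is independent of $g_t$ and has the law of $\hat\Theta(t)$. Also $|u_t-\hat\Theta(t)|\le C_K|v_t||g_t-g_t'|$. The left side of the lemma is therefore at most
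\[
2\,\E q(g_0)\sum_t\E|\hat\Theta(t)|^2+C_K\sum_t|v_t|^2\,\E\bigl[q(g_0)(1+|g_0|^2)\bigr].
\]
Parseval's identity bounds the first sum by $K^3$. \qed

\subsection{Proof of Lemma \ref{lem:decoupled}}

Fix $B$, and let $C_0$ be large in terms of $B$. The matrix $Z=\av{fa^1a^{2*}}$ has entries
\[
Z_{st}=\frac1L\sum_\ell\bar g^1_{\ell s}\,\hat f_\ell(s-t)\,g^2_{\ell t}.
\]
Let $M_s$ be the $L\times n$ matrix with entries $\hat f_\ell(s-t)g^2_{\ell t}$. Given $g^2$, we have $L^2Z^*Z=\sum_s\xi_s\xi_s^*$, where the $\xi_s$ are independent complex Gaussian vectors with covariances $R_s=M_s^*M_s$.

Convolution with $\hat f_\ell$ is a contraction, so Lemma \ref{lem:basic}(a) gives $\|\sum_sR_s\|\le C_0L$. By \eqref{eq:gammatail}, $\tr R_s\le C_0L$ for all $s$. These bounds fail with probability $O(n^{-B})$. Moreover,
\[
\E\|M_s\|^4\le\E\|M_sM_s^*\|_F^2\le2L+L^2\eta_n^2=o(L^2),
\]
and $\|M_s\|$ is an $\eta_n$-Lipschitz function of $g^2$. By Gaussian concentration, $\max_s\|R_s\|\le L/(4K)$ is overwhelming for each fixed $K$.

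Condition on an array $g^2$ with these three properties, and let $\theta=K/L$. Then $\E e^{2\theta\|\xi_s\|^2}\le e^{4\theta\tr R_s}\le e^{4KC_0}$ and $\E|z^*\xi_s|^4=2(z^*R_sz)^2$. By Cauchy--Schwarz,
\[
\E e^{\theta\xi_s\xi_s^*}\preceq I+\theta\,\E\bigl[e^{\theta\|\xi_s\|^2}\xi_s\xi_s^*\bigr]\preceq I+\frac{C_{K,B}}L\,R_s .
\]
Now \eqref{eq:laplace} gives $\P(\|Z\|\ge\delta\mid g^2)\le n\exp(-K\delta^2L+C_{K,B}C_0)$. Take $K=(B+1)/\delta^2$. \qed

\end{document}
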